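# The Price of Stability in Continual Learning: An Exact Trade-off through Spaced Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained continual learning minimizes the loss on the current task subject to a forgetting tolerance on each past task. We ask how much these constraints can cost when the risks are convex and $M$-Lipschitz and their optimal sets are within Hausdorff distance $\delta$ of one another. An excess risk of $M\delta$ on every past task comes for free, so we require $(1-\eta_k)M\delta$ on task $k$. When each $\eta_k$ is small, we show that the answer depends only on the load $q=\frac98\sum_k\eta_k^2$. For $q>1$, the constraints can be infeasible. For $q<1$, they are always feasible, and the worst-case excess risk on the current task tends to $\Pi(q)M\delta$, where $\Pi$ is an explicit function determined by arcs of a cycloid. Along the way, we bound the Euclidean norm of the dual variables independently of the number of tasks. It follows that a forgetting curve can be guaranteed over an unbounded horizon, up to scale, exactly when it is square summable.

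## 1 Not Forgetting Has a Price

A model trained on a stream of tasks should fit the newest one (plasticity) and remain accurate on the older ones (stability). Elenter et al. (2023) impose stability through one constraint per past task, and show that the dual variables measure the local rate of exchange between the two goals. They model task similarity by assuming that the optimal sets are close in Hausdorff distance, and derive from this one feasible choice of tolerances.

We ask what this assumption implies about the whole trade-off. Averaging one minimizer per task shares a unit of retention among the tasks, so that retention is limited by an $\ell_1$ budget. We show that the true budget is Euclidean (**Contribution 1**). This gives a bound on the dual variables that does not grow with the horizon (**Contribution 2**). We then determine the exact worst-case loss of plasticity when the requirements are spread over many tasks, however unevenly (**Contribution 3**).

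Let $\mathcal F$ be a nonempty, closed, bounded, convex set of predictors in a real Hilbert space. Task $k$ has risk $L_k(\phi)=\mathbb E_{\mathfrak D_k}[\ell(\phi(x),y)]$, minimum $m_k=\min_{\mathcal F}L_k$ and optimal set $K_k=\arg\min_{\mathcal F}L_k$. We study the unparametrized problem of Elenter et al.,

$$
P_t=\min_{\phi\in\mathcal F}L_t(\phi)\quad\text{s.t.}\quad L_k(\phi)\le\epsilon_k,\quad k=1,\dots,t-1, \tag{$P_t$}
$$

with $P_t=\infty$ if it is infeasible. There are three questions: (i) Which tolerances are always feasible? (ii) How large can the dual variables be? (iii) How large can $P_t-m_t$ be?

Section 2 gives non-asymptotic bounds for the first two. Section 3 states the exact trade-off and describes its proof. Section 4 derives consequences and examines the assumptions. Related work and all proofs are in the appendix.

## 2 Feasibility and the Size of the Dual Variables

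**Assumption 1.** Each $L_k$ is convex and $M$-Lipschitz on $\mathcal F$.

**Assumption 2.** The sets $K_1,\dots,K_t$ have pairwise Hausdorff distance at most $\delta$.

Here $M,\delta>0$. Write $d_k(\phi)$ for the distance from $\phi$ to $K_k$, and $C$ for the closed convex hull of $\bigcup_kK_k$. Every minimizer of the current task satisfies $L_k\le m_k+M\delta$ for all $k$. We therefore write the tolerances as

$$
\epsilon_k=m_k+(1-\eta_k)M\delta,\qquad \eta\in[0,1]^{t-1}.
$$

We call $\eta$ the *retention profile*, and $q(\eta)=\frac98\|\eta\|_2^2$ its *load*.

By Jensen's inequality, a weighted average of minimizers is feasible whenever $\|\eta\|_1\le1$. Equal weights give the tolerance $m_k+\frac{T-1}{T}M\delta$ for $T$ tasks, which is Proposition 1 of Elenter et al. A much larger set of profiles is in fact feasible.

**Proposition 1.** *Suppose that*

$$
\|\eta\|_2\le\tfrac12\qquad\text{or}\qquad q(\eta)+\tfrac72\|\eta\|_\infty\le1. \tag{1}
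$$

*Under Assumptions 1 and 2, there is $\phi\in C$ with $d_k(\phi)\le(1-\eta_k)\delta$ for all $k<t$. In particular, $(P_t)$ is feasible.*

The dual of $(P_t)$ is

$$
\max_{\lambda\ge0}\ \min_{\phi\in\mathcal F}\ L_t(\phi)+\sum_{k<t}\lambda_k\big(L_k(\phi)-\epsilon_k\big). \tag{$D_t$}
$$

The $\ell_1$ norm of its solution enters the sensitivity theorem of Elenter et al. as a parameter of the instance. Proposition 1 leaves room in every Euclidean direction, and this bounds the parameter in advance.

**Proposition 2.** *Suppose that $\eta/(1-\gamma)$ satisfies (1) for some $\gamma\in(0,1)$. Under Assumptions 1 and 2, strong duality holds, $(D_t)$ has a solution, and every solution satisfies*

$$
\|\lambda^\star\|_2\le 2/\gamma,\qquad P_t-m_t\le M\delta\,\langle\lambda^\star,\eta\rangle .
$$

Thus $\|\lambda^\star\|_1\le2\sqrt t/\gamma$, in every dimension and for every diameter of $\mathcal F$.

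## 3 The Exact Stability-Plasticity Trade-off

### 3.1 The Load Determines the Price

Define the *price of stability* of a profile by

$$
V(\eta)=\sup\frac{P_t-m_t}{M\delta},
$$

where the supremum is over all instances satisfying Assumptions 1 and 2. It is nondecreasing in each $\eta_k$. For $0\le q<1$, let

$$
\Pi(q)=\max_{0<\alpha\le\pi/2}\frac{q-\cos^2\alpha}{\chi(\alpha)},\qquad \chi(\alpha)=\sqrt{\alpha^2-\alpha\sin2\alpha+\sin^2\alpha}.
$$

> **Theorem 1.** *Consider any sequence of retention profiles, of arbitrary lengths, along which $\|\eta\|_\infty\to0$ and $q(\eta)\to q\in[0,\infty]$.*
>
> *(a) If $q<1$, then $V(\eta)\to\Pi(q)$.*
>
> *(b) If $q>1$, then $V(\eta)=\infty$ for all but finitely many profiles.*
>
> *The lower bounds hold for finite-dimensional linear predictors with a hinge loss and one example per task.*

The function $\Pi$ is convex, tends to $1$ as $q\to1$, and satisfies

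$$
\frac{q}{\sqrt{1+\pi^2/4}}\le\Pi(q)\le q .
$$

The left side is its tangent at $0$. For small loads, the limiting worst-case loss of plasticity is therefore, to first order,

$$
\frac{9}{4\sqrt{4+\pi^2}}\,\|\eta\|_2^2\,M\delta\approx0.604\,\|\eta\|_2^2\,M\delta .
$$

For example, requiring retention $t^{-2/3}$ of every past task is asymptotically free, although the total retention $\|\eta\|_1$ diverges.

### 3.2 Spaced Replay Gives the Upper Bound

We model training on task $k$ as projection onto $K_k$. The upper bounds come from following the predictor under a random schedule driven by the dual variables.

**Algorithm 1 (Spaced replay).** Each scheduled task has a speed $\lambda_k>0$, a level $\tau_k>0$, a possibly time-dependent delay $s_k>0$, and a counter $a_k\in[0,\tau_k]$. Start from any $X\in C$ and proceed in continuous time.

1. While $a_k>0$, decrease it at speed $\lambda_k$.
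2. While $a_k=0$, replay task $k$ at rate $\lambda_k/s_k$, using independent randomness for different tasks.
3. At a replay of task $k$, replace $X$ by its projection onto $K_k$ and set $a_k=\tau_k$.

The schedule is a proof device, since the optimal predictor is found by solving $(P_t)$. Independence makes the interference between tasks add up as a variance, which is the source of the Euclidean budget. In the schedule that proves Theorem 1, past task $k$ is replayed at a rate of order $\lambda_k^\star\sqrt{\eta_k}$, and replay slows down after each visit to the current task.

### 3.3 A Cycloid Gives the Lower Bound

The idea of the hard instance is as follows. Each past task has a coordinate, which must be raised to learn that task. Older coordinates must be lowered at the same time, or a predictor that retains every task would build up. Both movements have to fit in a step of length $\delta$.

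If learning a task needs only a step of $(1-g)\delta$, then an orthogonal step of about $\sqrt{2g}\,\delta$ is available for erasing. We make $g$ an affine function of the loss on the current task. The available speed then grows like the square root of a height, as for a falling body, and the extremal paths are cycloids.

## 4 Forgetting Curves and the Role of Convexity

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) Let $c_T$ be the least constant such that any $T$ tasks have a predictor with $L_k\le m_k+c_TM\delta$ for all $k$. Then*

$$
c_T\le1-\frac1{2\sqrt T},\qquad c_T=1-\frac{2\sqrt2/3+o(1)}{\sqrt T}.
$$

*(ii) There is a universal $C_0$ such that $V(\eta)<\infty$ implies $\|\eta\|_2\le C_0$. Consequently, for a forgetting curve $r:\mathbb N\to[0,1]$, there exists $c>0$ making $\eta_k=c\,r(t-k)$ feasible for every $t$ and every instance if and only if $\sum_a r(a)^2<\infty$.*

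*(iii) For equal retentions with a fixed load $q\in(0,1)$, the worst-case value of $\|\lambda^\star\|_1$ is $\Theta(\sqrt t)$ as $t\to\infty$.*

Part (i) improves the constant $1-1/T$ for every $T\ge5$. By part (ii), retention that decays as $\text{age}^{-\beta}$ can be guaranteed exactly when $\beta>1/2$.

**The inner product is needed.** Give the probability simplex the norm $\frac12\|\cdot\|_1$, and let $L_k(\phi)=1-\phi_k$ be the distance to the $k$-th vertex. Then $M=\delta=1$, and feasibility forces $\|\eta\|_1\le1$.

**Convexity is needed.** Colour the vertices of a regular $3n$-gon of side $\delta$ cyclically with three colours, where $n\ge2$. Let $L_k$ be the distance to the $k$-th colour class, so that Assumption 2 holds. Any three vertices include two that are not adjacent, so $\max_kL_k\ge\delta\cos(\pi/(3n))$ everywhere. Hence no positive retention can be guaranteed for all of three non-convex tasks. In particular, Proposition 1 of Elenter et al. also needs a convexity hypothesis.

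## 5 Conclusion

For similar convex tasks with individually small retention requirements, a single number determines both guaranteed feasibility and the worst-case loss of plasticity. Several questions remain. We have not treated the boundary $q=1$. For profiles with large entries, we determine the feasible region only up to a universal factor. Our statements concern population risks, and the smallest replay buffer that attains the curve $\Pi$ is unknown.

## A Appendix

### A.1 Related Work

Problem $(P_t)$, Assumption 2 and the interpretation of dual variables as stability-plasticity rates are due to Elenter et al. (2023). Knoblauch et al. (2020) and Peng et al. (2023) view continual learning as intersecting solution sets. Evron et al. (2022, 2023) analyze fine-tuning as a sequence of projections. More recently, Shah et al. (2026) enforce forgetting constraints by drift-plus-penalty, and Nair et al. (2026) seek Pareto-minimal forgetting for conflicting tasks. Mirhosseini (2026) bounds the number of random tasks on a sphere that remain jointly feasible. We know of no earlier determination of the worst-case value of $(P_t)$.

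For singleton optimal sets and equal tolerances, feasibility is settled by Jung's theorem (1901), with a constant below $1/\sqrt2$. Corollary 1 shows that the constant tends to $1$ for convex sets. The ratio $1-1/T$ for points in general normed spaces goes back to Bohnenblust (1938).

The closest geometric work is van Kreveld et al. (2020). They seek a *set* close in Hausdorff distance to each of several planar sets, with a common radius. Their sharp constant is about $0.6068$ for convex sets and $1$ for non-convex sets, and our polygon example parallels the latter. We seek a *point*, in any dimension, with a separate radius for every set.

Benna and Fusi (2015) found that memory traces can decay no more slowly than about $\text{age}^{-1/2}$ in a linear model of synapses storing random, uncorrelated patterns. Their reason is that the variance must stay finite. Corollary 1 obtains this threshold for worst-case convex tasks.

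The proofs use three classical devices: drift calculations for piecewise-deterministic processes (Davis, 1984), the move-to-front rule (see Sleator and Tarjan, 1985), and the cycloid of the brachistochrone problem.

### A.2 Linearization and Drift

Rescale the norm and the losses so that $M=\delta=1$. This does not change the dual variables. We have $L_k\le m_k+d_k$ on $\mathcal F$. Since $d_k$ is convex and continuous, Assumption 2 gives $d_k\le1$ on $C$.

**Lemma 1.** *For weights $\lambda_1,\dots,\lambda_t\ge0$, there are affine functions $h_k\le d_k$, with gradients $u_k$ of norm at most $1$, such that $\sum_k\lambda_kh_k$ is identically equal to $\min_C\sum_k\lambda_kd_k$.*

**Proof.** By weak compactness, the minimum is attained at some $\phi^\star\in C$. Projection onto $C$ does not increase any $d_k$, so $\phi^\star$ is a minimizer over the whole space. The subdifferential sum rule gives $u_k\in\partial d_k(\phi^\star)$ with $\sum_k\lambda_ku_k=0$. Take $h_k(\phi)=d_k(\phi^\star)+\langle u_k,\phi-\phi^\star\rangle$. ∎

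**Lemma 2.** *Run Algorithm 1 with adapted delays that are bounded above and away from zero. For each scheduled task, let $h_k$ be an affine function with gradient $u_k$ and with $h_k\le0$ on $K_k$. Let $c_k$ be a bounded adapted process with uniformly Lipschitz paths. At time $r$, put $w=\sum_k(a_k-c_k)u_k$ and*

$$
\Psi(r)=\sum_k\mathbb E\Big[(\lambda_k+\dot c_k)\,h_k(X)-\lambda_k\mathbf 1\{a_k=0\}\,\|u_k-w/s_k\|\Big].
$$

*Then $\limsup_{S\to\infty}\frac1S\int_0^S\Psi(r)\,dr\le0$.*

**Proof.** The process $X$ stays in $C$, so $\Phi=\sum_k(a_k-c_k)h_k(X)$ is bounded. Between replays,

$$
\dot\Phi=-\sum_k(\lambda_k\mathbf 1\{a_k>0\}+\dot c_k)\,h_k(X).
$$

At a replay of $k$, the predictor moves by a vector $\Delta$ with $\|\Delta\|\le1$ and $h_k(X+\Delta)\le0$. In terms of the values just before the replay, the jump of $\Phi$ is

$$
\begin{aligned}
\langle w,\Delta\rangle+\tau_kh_k(X+\Delta)
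&=\langle w-s_ku_k,\Delta\rangle+(s_k+\tau_k)h_k(X+\Delta)-s_kh_k(X)\\
&\le s_k\big(\|u_k-w/s_k\|-h_k(X)\big).
\end{aligned}
$$

These jumps have intensity $\lambda_k\mathbf 1\{a_k=0\}/s_k$. Adding their compensator to the drift gives $\mathbb E\Phi(S)-\mathbb E\Phi(0)\le-\int_0^S\Psi$. Divide by $S$. ∎

### A.3 Proof of Proposition 1

By weak compactness it suffices to treat $(1-\varepsilon)\eta$, so assume $\|\eta\|_\infty<1/2$. Let $J=\{k<t:\eta_k>0\}$. The other constraints hold throughout $C$.

The vectors that dominate $(d_k(\phi))_{k\in J}$ for some $\phi\in C$ form a closed, convex, upward closed set. By separation and continuity, it suffices to show that

$$
\min_C\sum_{k\in J}\lambda_kd_k\le\sum_{k\in J}\lambda_k(1-\eta_k) \tag{2}
$$

whenever all $\lambda_k>0$. Take $h_k$ from Lemma 1, with zero weights outside $J$.

For parameters $\theta_k\in(0,1)$ and $A_k>0$, run Algorithm 1 on $J$ with $\tau_k=\theta_kA_k$ and $s_k=(1-\theta_k)A_k$. Start the counters independently from their stationary laws. Thus $a_k=0$ with probability $1-\theta_k$, and otherwise $a_k$ is uniform on $(0,\tau_k]$. Its mean is $c_k=A_k\theta_k^2/2$, and its variance is $A_k^2v_k$, where $v_k=\theta_k^3/3-\theta_k^4/4$.

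Given $a_k=0$, the vector $s_ku_k-w$ equals $(s_k+c_k)u_k$ plus independent centered terms. By Cauchy-Schwarz,

$$
\mathbb E\big[\mathbf 1\{a_k=0\}\|u_k-w/s_k\|\big]\le\rho_k,\qquad
\rho_k^2:=\Big(1-\theta_k+\frac{\theta_k^2}2\Big)^2+\frac1{A_k^2}\sum_{i\ne k}A_i^2v_i .
$$

Since $\sum_k\lambda_kh_k$ is constant, Lemma 2 bounds the left side of (2) by $\sum_k\lambda_k\rho_k$. It remains to arrange $\rho_k\le1-\eta_k$.

If $\|\eta\|_2\le1/2$, take $\theta_k=2\eta_k$ and $A_k^2=\theta_k^2/v_k$. Writing $\theta=\theta_k$, we have $\sum_{i\ne k}A_i^2v_i\le1-\theta^2$. Hence

$$
\rho_k^2\le\Big(1-\theta+\frac{\theta^2}2\Big)^2+\Big(\frac\theta3-\frac{\theta^2}4\Big)(1-\theta^2)
=\Big(1-\frac\theta2\Big)^2-\frac{\theta(1-\theta)(4-5\theta+3\theta^2)}6\le(1-\eta_k)^2 .
$$

Under the second condition in (1), take $\theta_k=\frac32\eta_k$ and $A_k^2=1/\eta_k$. Use $(1-\theta+\theta^2/2)^2\le1-2\theta+2\theta^2$ and $v_i\le\theta_i^3/3$ to obtain

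$$
\rho_k^2\le1-3\eta_k+\tfrac92\eta_k^2+\eta_kq(\eta)\le(1-\eta_k)^2 .\qquad∎
$$

### A.4 Proof of Proposition 2

Let $e\ge0$ be a unit vector. Apply Proposition 1 to $\eta/(1-\gamma)$ and to $e/2$, and average the two predictors with weights $1-\gamma$ and $\gamma$. This gives $\phi_e\in C$ with

$$
L_k(\phi_e)\le\epsilon_k-\gamma e_k/2\quad(k<t),\qquad L_t(\phi_e)\le m_t+1 .
$$

A positive $e$ gives Slater's condition, and hence strong duality and dual attainment.

If $\lambda^\star\ne0$, take $e=\lambda^\star/\|\lambda^\star\|_2$. Evaluating the Lagrangian at $\phi_e$ yields $m_t\le P_t\le m_t+1-\gamma\|\lambda^\star\|_2/2$. Evaluating it at a point of $K_t$ yields $P_t\le m_t+\langle\lambda^\star,\eta\rangle$. ∎

### A.5 Proof of Theorem 1: Reduction to Two Bounds

For $\alpha\in(0,\pi/2)$, put

$$
Z=\alpha-\sin\alpha\cos\alpha,\qquad \tau=\tan\alpha,\qquad s=\frac{\sin^2\alpha}{Z}.
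$$

Then $\chi^2=Z^2+\sin^4\alpha$ and $s+\tau=\alpha\tan\alpha/Z$. Define

$$
Q(\alpha)=\frac{s+\alpha}{s+\tau}=\alpha\cot\alpha-\cos^2\alpha+\frac{\sin\alpha\cos\alpha}\alpha,\qquad
\rho(\alpha)=\frac{\sqrt{1+s^2}}{s+\tau}=\frac{\chi\cot\alpha}\alpha .
$$

Substitution gives $\rho=(Q-\cos^2\alpha)/\chi$. The function $Q$ is positive and continuous, with limits $1$ at $0$ and $0$ at $\pi/2$.

The next two sections prove the following statements for every $\alpha\in(0,\pi/2)$.

- **(U)** If $q<1$ and $q\le Q(\alpha)$, then $\limsup V(\eta)\le\rho(\alpha)$.
- **(L)** If $0<q<\infty$, then $\liminf V(\eta)\ge(q-\cos^2\alpha)/\chi(\alpha)$. If also $q>1$, then $V(\eta)=\infty$ eventually.

For $0<q<1$, choose $\alpha$ with $Q(\alpha)=q$. The two bounds coincide at this $\alpha$, which therefore attains the maximum defining $\Pi(q)$. For $q=0$, let $\alpha\to\pi/2$ in (U). For $q=\infty$, scale the profiles down and use monotonicity. This proves the theorem, given (U) and (L).

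We also verify the properties of $\Pi$ stated in Section 3.1. It is convex as a supremum of affine functions. Taking $\alpha=\pi/2$ gives the linear lower bound. This is the tangent at $0$ because a positive numerator forces $\alpha\to\pi/2$ as $q\to0$. The bound $\Pi(q)\le q$ follows from $q-\cos^2\alpha\le q\sin^2\alpha\le q\chi$. Finally, $\chi/\sin^2\alpha\to1$ as $\alpha\to0$, so $\Pi(q)\to1$ as $q\to1$.

### A.6 Proof of the Upper Bound (U)

Fix $\alpha$, and write $Q=Q(\alpha)$ and $\kappa=\|\eta\|_\infty$. We may assume $\kappa>0$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over instances and over time. Since $q<1$, Proposition 2 eventually applies with a fixed $\gamma$. It gives an optimal dual vector $\lambda$ with $\|\lambda\|_2=O(1)$.

**Step 1: Linearization.** Apply Lemma 1 with these weights and $\lambda_t=1$. For $k<t$, put $f_k=1-h_k$, which is nonnegative on $C$. The function

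$$
G=h_t-\sum_{k<t}\lambda_kf_k+\langle\lambda,\eta\rangle
$$

is constant. Strong duality and $L_k\le m_k+d_k$ give $0\le P_t-m_t\le G$. Since $h_t\le1$ on $C$, it follows that

$$
0\le\sum_{k<t}\lambda_kf_k\le1+\langle\lambda,\eta\rangle=O(1)\quad\text{on }C. \tag{3}
$$

We must show that $G\le\rho(\alpha)+o(1)$.

**Step 2: Removing a cross term.** Let $J=\{k<t:\lambda_k\eta_k>0\}$. Define

$$
\theta_k=\frac{3\eta_k}{2Q},\qquad A_k=\sqrt{Q/\eta_k}\quad(k\in J),\qquad \bar u=\sum_{k\in J}\frac{\lambda_ku_k}{A_k}.
$$

Set $\beta=\langle u_t,\bar u\rangle/\|\bar u\|^2$ if $\|\bar u\|>\kappa^{1/4}$, and $\beta=0$ otherwise. The affine function $h_t+\beta\sum_J\lambda_kf_k/A_k$ has gradient $\tilde u=u_t-\beta\bar u$, and

$$
\|\tilde u\|\le1,\qquad|\langle\tilde u,\bar u\rangle|\le\kappa^{1/4}. \tag{4}
$$

We have $|\beta|\le\kappa^{-1/4}$ and $1/A_k=O(\sqrt\kappa)$. By (3), this function differs from $h_t$ by $O(\kappa^{1/4})$ on $C$. Subtracting a constant gives an affine $\tilde h$, with gradient $\tilde u$, such that $h_t-o(1)\le\tilde h\le h_t$ on $C$. In particular, $\tilde h\le0$ on $K_t$.

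**Step 3: The schedule.** Give task $t$ a counter $b$ with speed $1$, level $\tau$ and delay $s$, as defined in A.5. Take $b$ stationary on the whole time axis. With $\omega=1/(1+b^2)$, we have

$$
\mathbb P(b=0)=\frac s{s+\tau},\qquad\mathbb E\,\omega=\frac{s+\arctan\tau}{s+\tau}=Q .
$$

Give each $k\in J$ a counter started at zero, with speed $\lambda_k$, level $\tau_k=\theta_kA_k$ and delay $s_k=A_k/\omega$. Conditionally on the path of $b$, these counters are independent. Conditioning on that path, define

$$
p_k=\mathbb P(a_k>0\mid b),\qquad c_k=\mathbb E[a_k\mid b],\qquad W=\sum_{k\in J}\mathbb E[a_k^2\mid b].
$$

These quantities depend only on the past of $b$.

After a replay, $a_k$ stays positive for time $D_k=\tau_k/\lambda_k$. Its replay rate is at most $\lambda_k/A_k$. Therefore

$$
p_k\le\theta_k,\qquad c_k/s_k\le\theta_k^2,\qquad \dot c_k=\lambda_k\big(\theta_k\omega(1-p_k)-p_k\big)\le\lambda_k\theta_k . \tag{5}
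$$

**Step 4: The variance.** Integrating over the time of the last replay gives

$$
\mathbb E[a_k(r)^2\mid b]\le\int_0^{D_k}(\tau_k-\lambda_kx)^2\frac{\lambda_k}{A_k}\,\omega(r-x)\,dx=\frac{9\eta_k^2}{8Q^2}\,\bar\omega_{D_k}(r),
$$

where $\bar\omega_D(r)=\int_0^13(1-x)^2\omega(r-xD)\,dx\le1$.

The quantity $\bar\omega_D(r)$ is a mixture of the time averages of $\omega$ over $[r-xD,r]$, with mixing density $6x(1-x)$. The ergodic theorem for the regenerative process $b$ thus gives $\mathbb E|\bar\omega_D-Q|\to0$ as $D\to\infty$.

If $D_k\le\kappa^{-1/4}$, the identity $D_k=3\sqrt{\eta_k}/(2\sqrt Q\,\lambda_k)$ gives $\eta_k=O(\kappa^{-1/2}\lambda_k^2)$. Such tasks contribute $O(\sqrt\kappa\,\|\lambda\|_2^2)=o(1)$ to $\sum_k\eta_k^2$. For all other tasks, $\bar\omega_{D_k}=Q+o(1)$ in $L^1$, uniformly in $k$. Since $q(\eta)/Q\le1+o(1)$, we conclude that

$$
\mathbb E(W-1)_+=o(1). \tag{6}
$$

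**Step 5: The drift.** Apply Lemma 2, using $\tilde h$ and $c_t=0$ for task $t$. Thus $w=b\tilde u+\sum_J(a_i-c_i)u_i$.

Fix $k\in J$. Given the path of $b$ and the event $a_k=0$,

$$
u_k-\frac w{s_k}=\Big(1+\frac{c_k}{s_k}\Big)u_k-\frac b{s_k}\tilde u-\frac1{s_k}\sum_{i\in J\setminus\{k\}}(a_i-c_i)u_i .
$$

The last sum is centered and has second moment at most $W$. Use $\|y\|\le(1+\|y\|^2)/2$, the bounds (5), and $1/s_k=\omega\sqrt{\eta_k/Q}$. This gives

$$
\mathbb E\big[\mathbf 1\{a_k=0\}\|u_k-w/s_k\|\,\big|\,b\big]\le1-p_k-\frac{b\omega}{A_k}\langle u_k,\tilde u\rangle+\frac{\eta_k\omega^2(b^2+W)}{2Q}+O(\eta_k^{3/2}).
$$

Since $f_k(X)\ge0$, (5) also gives

$$
(\lambda_k+\dot c_k)h_k(X)\ge\lambda_k\big[1-p_k+\theta_k\omega-(1+\theta_k)f_k(X)-\theta_k^2\big].
$$

Hence task $k$ contributes to $\Psi$ at least

$$
\lambda_k\,\mathbb E\Big[-(1+\theta_k)f_k(X)+\eta_k\frac{3\omega-\omega^2(b^2+W)}{2Q}+\frac{b\omega}{A_k}\langle u_k,\tilde u\rangle\Big]-O(\lambda_k\eta_k^{3/2}).
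$$

We sum this over $J$, using four facts.

- By (3), $\sum_k\lambda_k\theta_kf_k(X)=o(1)$.
- We have $\omega^2(b^2+W)\le\omega+(W-1)_+$. By (6), the fraction multiplying $\eta_k$ has expectation at least $1-o(1)$.
- The inner product terms sum to $b\omega\langle\bar u,\tilde u\rangle$, which is $o(1)$ by (4).
- The error terms sum to $O(\sqrt\kappa\,\langle\lambda,\eta\rangle)=o(1)$.

The past tasks therefore contribute at least $\langle\lambda,\eta\rangle-\mathbb E\sum_{k<t}\lambda_kf_k(X)-o(1)$.

On $\{b=0\}$, the vector $w$ is conditionally centered, with second moment at most $W$. By (6), task $t$ contributes at least

$$
\mathbb E\,\tilde h(X)-\mathbb E\Big[\mathbf 1\{b=0\}\sqrt{1+W/s^2}\Big]\ge\mathbb E\,h_t(X)-\rho(\alpha)-o(1).
$$

Altogether, $\Psi\ge G-\rho(\alpha)-o(1)$ at almost every time. Lemma 2 gives $G\le\rho(\alpha)+o(1)$. ∎

### A.7 Proof of the Lower Bound (L)

Fix $\alpha\in(0,\pi/2)$ and $\varepsilon\in(0,1)$, and again write $\kappa=\|\eta\|_\infty$.

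**Step 1: Groups.** Round each positive $\eta_j$ down to the nearest number $v_l=\kappa(1-\varepsilon)^l$, with $l\ge0$ an integer. Let $G_l$ be the group of tasks rounded to $v_l$, and put $\Lambda_l=|G_l|v_l$. Keep the group if $\Lambda_lv_l\ge\sqrt{v_l}$. From now on, $l$ ranges over the kept groups. Let $I$ be their union and $\bar\eta\in\mathbb R^I$ the rounded profile.

The sum of $\sqrt{v_l}$ over all levels, kept or not, is $O(\sqrt\kappa)$. Hence

$$
\|\bar\eta\|_2^2\ge(1-\varepsilon)^2\|\eta\|_2^2-o(1),\qquad\sum_l\frac1{\Lambda_l}=o(1),\qquad\sum_lv_l=o(1). \tag{7}
$$

Since $q>0$, the set $I$ is eventually nonempty. Put

$$
N_l=\lceil3\Lambda_l/2\rceil,\qquad\mu_l^2=\frac4{3N_l},\qquad p_l(a)=(1-a/N_l)_+^2\quad(a=0,1,\dots).
$$

Direct summation gives

$$
\sum_ap_l(a)\le\frac{N_l+2}3\le\frac{\Lambda_l}2+1,\qquad\sum_a\big(p_l(a)-p_l(a+1)\big)^2\le\mu_l^2 . \tag{8}
$$

For small $\kappa$, define $g_l\in(0,1)$ by $2g_l-g_l^2=(1+\varepsilon^2)\mu_l^2$. Uniformly in $l$,

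$$
\Lambda_lg_l\le\tfrac49(1+\varepsilon^2)+o(1). \tag{9}
$$

For $e\in\mathbb R^I$, let $|e|_l=\max\{\|e_{G_l}\|_2,\ \mu_l\|e_{G_l}\|_1\}$.

**Step 2: The instance.** Put $B=\sqrt{1-\varepsilon^2}/\chi(\alpha)$. For $\psi\in[0,\alpha]$, define the cycloid arc

$$
z(\psi)=B(\cos^2\psi-\cos^2\alpha),\qquad R(\psi)=1+2B\int_\psi^\alpha\sin^2x\,dx .
$$

Both functions decrease in $\psi$, with $z(0)=B\sin^2\alpha$ and $R(0)=1+BZ$. Thus

$$
z^2+(R-1)^2\le1-\varepsilon^2,\qquad1\le R\le2 . \tag{10}
$$

Fix $\xi\in(0,\varepsilon]$ with $\xi\big(3+\frac1{2B}\big)\le\varepsilon\cos\alpha$.

A *ranking* $\pi$ gives the tasks of each group $G_l$ the distinct ranks $0,\dots,|G_l|-1$. Write $p^\pi_j=p_l(\pi(j))$ for $j\in G_l$. A *state* consists of a ranking $\pi$, a vector $x\in[0,1]^I$, a nonnegative unit vector $\nu=(\nu_l)$ and an angle $\psi\in[0,\alpha]$, such that

$$
|(x-p^\pi)_+|_l\le R(\psi)\,\nu_l\quad\text{for all }l. \tag{11}
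$$

Its *point* is the Euclidean vector $(x,y,z)$, where $y_l=\xi\nu_l^2\cos^2\psi$ and $z=z(\psi)$. Let $\mathcal F$ be the convex hull of all such points, which is compact.

For $j\in G_l$, define

$$
f_j=x_j+\frac{g_ly_l}{\xi},\qquad L_j=\frac{(1-f_j)_+}{\sqrt{1+g_l^2/\xi^2}} .
$$

Let $L_t=z$, and give the past tasks outside $I$ zero loss. On $\mathcal F$, every loss has the form $(c-\langle u,\phi\rangle)_+$ with $\|u\|\le1$. It is therefore the hinge loss of a single example, and Assumption 1 holds with $M=1$.

Steps 3 and 4 show that the point of every state is within distance $1$ of a zero of each loss in $\mathcal F$. By convexity, the same holds for every point of $\mathcal F$. This gives $m_k=0$ for all $k$, and Assumption 2 with $\delta=1$.

**Step 3: Moving to the current task.** Given a state, keep $\pi$ and $\nu$. Replace $x$ by $x-(1-1/R)(x-p^\pi)_+$, where $R=R(\psi)$, and replace $\psi$ by $\alpha$. The excess $(x-p^\pi)_+$ is divided by $R$, and $R(\alpha)=1$, so (11) still holds. The new point has $z=0$. By (10), the squared displacement is at most $(R-1)^2+z^2+\xi^2\le1$.

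**Step 4: Moving to a past task.** Let $j\in G_l$, and abbreviate $\mu=\mu_l$, $g=g_l$ and $R=R(\psi)$.

Obtain $\pi'$ by moving $j$ to rank $0$ and shifting the tasks that were ahead of it by one place. By (8) and telescoping, $|(p^\pi-p^{\pi'})_+|_l\le\mu$. Hence $e=(x-p^{\pi'})_+$ satisfies $e_j=0$ and $|e|_i\le D_i$ for every group $i$, where

$$
D=R\nu+\mu\mathbf 1_l
$$

and $\mathbf 1_l$ is the $l$-th basis vector. Put $\nu'=D/\|D\|$ and $\sigma=\mu\nu'_l$. Then

$$
R\le\|D\|=\langle\nu',D\rangle\le R+\sigma .
$$

Move along the cycloid by setting $\psi_r=(\psi-\frac r{2B})_+$ and $\psi'=\psi_\sigma$. With $R'=R(\psi')$ and $z'=z(\psi')$,

$$
R'-R=\int_0^\sigma\sin^2\psi_r\,dr,\qquad z'-z=\int_0^\sigma\sin\psi_r\cos\psi_r\,dr .
$$

Finally, let $\vartheta=\min\{1,R'/\|D\|\}$ and $\zeta=(\nu_l')^2\cos^2\psi'\in[0,1]$. Set

$$
x'_i=x_i-(1-\vartheta)e_i\quad(i\ne j),\qquad x'_j=\max\{x_j,\,1-g\zeta\}.
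$$

Then $x'\in[0,1]^I$ and $(x'-p^{\pi'})_+=\vartheta e$. Since $\vartheta D\le R'\nu'$, the tuple $(\pi',x',\nu',\psi')$ is a state. Its point has $f_j\ge1$. We bound the displacement in three parts.

*Coordinate $j$.* It moves by at most $1-g\zeta$.

*The other $x$-coordinates and $z$.* The other $x$-coordinates together move by at most

$$
(1-\vartheta)\|D\|=(\|D\|-R')_+\le\sigma-(R'-R)=\int_0^\sigma\cos^2\psi_r\,dr .
$$

By Minkowski's inequality, their displacement combined with that of $z$ is at most

$$
\int_0^\sigma\cos\psi_r\,dr\le\sigma\cos\psi'=\mu\sqrt\zeta .
$$

*The $y$-coordinates.* Since $\|D\|\ge R\ge1$, we have $\nu'_i\le\nu_i$ for $i\ne l$ and $\nu'_l\le\nu_l+\mu$. The probability vector $(\nu_i^2)$ therefore moves by at most

$$
\sqrt2\,\big((\nu_l')^2-\nu_l^2\big)\le2\sqrt2\,\mu\nu'_l\le3\sigma .
$$

Also, $\cos^2\psi$ changes by at most $\sigma/(2B)$. The choice of $\xi$ gives $\|y'-y\|\le\varepsilon\sigma\cos\alpha\le\varepsilon\mu\sqrt\zeta$.

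The total squared displacement is thus at most

$$
(1-g\zeta)^2+(1+\varepsilon^2)\mu^2\zeta=1-g^2\zeta(1-\zeta)\le1 .
$$

**Step 5: The cost of feasibility.** In every state, (7), (8) and (11) give

$$
\langle\bar\eta,x\rangle\le\sum_lv_l\Big(\frac{\Lambda_l}2+1+\frac{2\nu_l}{\mu_l}\Big)\le\tfrac12\|\bar\eta\|_2^2+o(1).
$$

Here we used $\sum_lv_l\nu_l/\mu_l\le(\sum_lv_l^2N_l)^{1/2}=O(\sqrt\kappa)$. Adding the $y$-terms and using (9), we obtain

$$
\sum_{j\in I}\bar\eta_jf_j\le\tfrac12\|\bar\eta\|_2^2+\tfrac49(1+\varepsilon^2)\Big(\cos^2\alpha+\frac zB\Big)+o(1). \tag{12}
$$

The error is uniform over states, and the remaining terms are affine in $(x,y,z)$. So (12) holds on all of $\mathcal F$.

At a feasible point, $L_j\le1-\eta_j$ implies $\bar\eta_j\le\eta_j\le f_j+g_l^2/(2\xi^2)$. By (7) and (9), $\sum_l\Lambda_lg_l^2=o(1)$. The left side of (12) is therefore at least $\|\bar\eta\|_2^2-o(1)$. Hence every feasible point satisfies

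$$
\cos^2\alpha+\frac zB\ge\frac{(1-\varepsilon)^2}{1+\varepsilon^2}\,q-o(1).
$$

Since $L_t=z$ and $m_t=0$, letting $\varepsilon\to0$ gives $\liminf V(\eta)\ge(q-\cos^2\alpha)/\chi(\alpha)$.

The left side is also at most $1$ on $\mathcal F$. If $q>1$ and $\varepsilon$ is small, the instance is therefore eventually infeasible. ∎

### A.8 Proof of Corollary 1

(i) Given $T$ tasks, append a copy of one of them as the current task. Apply each condition in (1) with equal retentions. This gives $c_T\le1-1/(2\sqrt T)$ and $c_T\le1-(2\sqrt2/3-o(1))/\sqrt T$. The matching lower bound is Theorem 1(b), applied to equal retentions with any fixed load above $1$.

(ii) By Theorem 1(b), there is $\kappa_0\in(0,1]$ such that $V(\eta)=\infty$ whenever $\|\eta\|_\infty\le\kappa_0$ and $\|\eta\|_2\ge1$. If $V(\eta)<\infty$, then $V(\kappa_0\eta)<\infty$ by monotonicity, so $\|\eta\|_2<1/\kappa_0$. This proves that square summability is necessary. Proposition 1 proves that it is sufficient.

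(iii) The upper bound is Proposition 2. For the lower bound, Theorem 1 gives instances with $P_t-m_t\ge\Pi(q)-o(1)$. On these instances, Proposition 2 yields

$$
\Pi(q)-o(1)\le\langle\lambda^\star,\eta\rangle=\|\lambda^\star\|_1\sqrt{\frac{8q}{9(t-1)}} .
$$

Since $\Pi(q)>0$, we have $\|\lambda^\star\|_1=\Omega(\sqrt t)$. ∎
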